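\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Query-Optimal Quantum Collision Finding Needs $\Omega(N^{1/3})$ Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Brassard, H\o yer and Tapp finds a collision in a random function on $[N]$ with $O(N^{1/3})$ queries and $O(N^{1/3}\log N)$ qubits. We prove that this memory is necessary up to the logarithm: every quantum algorithm making $O(N^{1/3})$ queries needs $\Omega(N^{1/3})$ qubits. The best previous bound was $\Omega(N^{1/6})$. Likewise, deciding element distinctness in $O(n^{2/3})$ queries needs $\Omega(n^{2/3})$ qubits, and testing uniformity from a string of samples in $O(N^{1/3})$ queries needs $\Omega(N^{1/3})$ qubits.

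We also show that, when memory is bounded, a string of samples from a distribution can be exponentially more useful than an oracle that prepares the distribution as a quantum state.

The main proof applies the polynomial method to input distributions whose extra collisions are confined to a hidden random set of positions.
\end{abstract}

\section{Introduction}

A quantum algorithm can be given a probability distribution either as a string of samples or as a procedure that prepares a quantum state. Belovs~\cite{Bel} sorted these possibilities into four models and compared them by the number of queries. His comparison rests on the collision problem, whose fastest known algorithm stores about as many samples as it makes queries. In this paper we charge for memory too, and ask whether all these samples have to be stored.

\paragraph{Models.}
It is conjectured in~\cite{Bel} that a string of samples is equivalent, in query complexity, to an oracle that prepares a sample together with arbitrary garbage. In Section~\ref{sec:models} we show that no such equivalence can preserve memory as well. The reason is that a string can be read twice. The separating problem is in the spirit of the classical memory lower bounds for learning~\cite{Raz,GRT}. Space lower bounds for state-preparing oracles therefore do not transfer to strings in general, and we prove our main result directly for strings.

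\paragraph{Collisions.}
Finding a collision in a random function on $[N]$ takes $\Theta(N^{1/3})$ quantum queries~\cite{BHT,AS,Zha15}. Element distinctness on $n$ elements takes $\Theta(n^{2/3})$~\cite{Amb,AS}. In both algorithms the number of qubits $S$ is, up to a logarithm, equal to the number of queries $T$. Whether this is necessary is part of a well-known question on time-space tradeoffs~\cite[Problem~3]{Aar}. The classical analogue for collision finding has a negative answer, since Pollard's rho method is query-optimal in logarithmic space.

Hamoudi and Magniez~\cite{HM} proved a tradeoff for finding many collisions. For a single collision, Magniez and Zur~\cite{MZ} proved the optimal tradeoff $T^2S=\Omega(N\log N)$ for label-symmetric algorithms, a class that excludes Pollard's method~\cite{DZ}. The first bound for unrestricted algorithms is due to Ding, Dong, Liu, Wu, Yang and Zhandry~\cite{DDL}. They bound the success probability by $O(T^{5/2}S/N)$. Thus a query-optimal algorithm needs $\Omega(N^{1/6})$ qubits, and $\Omega(n^{1/3})$ qubits for the search version of element distinctness. Their bound adds nothing to the query bound once $S\ge\sqrt T$.

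We prove that the success probability of an unrestricted algorithm is
\[
O\biggl(\frac{T^3}{N}\Bigl(\frac ST\Bigr)^{1/14}\biggr).
\]
This improves on the query bound for every $S=o(T)$. In particular, $O(N^{1/3})$ queries require $\Omega(N^{1/3})$ qubits, and any polynomial saving in memory costs a polynomial factor in queries. We obtain the analogous statements for two decision problems, element distinctness and uniformity testing~\cite{BHH}. We do not obtain the whole conjectured tradeoff: for $S<T^{6/13}$, the bound of~\cite{DDL} remains the stronger one.

\paragraph{Techniques.}
We follow~\cite{DDL} in studying the effect of one planted collision. As in~\cite{KSW,DDL}, we cut the algorithm into blocks that communicate through $S$ qubits. Hidden random sets of positions and Markov-type inequalities also appear in~\cite{DDL}, where the size of the memory enters the estimate for one block as a multiplicative loss. We avoid this loss as follows.

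We choose a random set $U$ of positions and plant collisions only inside $U$. The algorithm does not know $U$, so, without planting, it spends a small fraction of its queries there. Hence its state is close to a \emph{bounded} polynomial of low degree in the entries of $U$. This is a form of the conversion from Las Vegas to Monte Carlo algorithms of~\cite{BY,BJY}. We show, one block at a time, that the approximation survives planting.

For a single block we use a second approximation, by a random restriction as in~\cite{LMN}. Its error is exponentially small, so it holds for all $2^S$ basis states of the memory at once. The main technical lemma says that it remains valid when collisions in $U$ are very frequent. Its proof uses a non-unitary variant of Zhandry's compressed oracle~\cite{Zha19}. Finally, expectations are polynomials in the collision rate, as in~\cite{AS,Zha12}. Boundedness at high rates then forces slow growth at low rates.

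\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The norm of an operator is the spectral norm, unless indicated otherwise. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Algorithms}

A query to a string $x\in A^M$ over a finite alphabet $A$ is a unitary
\[
O_x=\sum_{i\in[M]}\ket i\bra i\otimes O_{x_i},
\]
where $O_a$ adds $a$ to an answer register, possibly under a control. An algorithm has \emph{space} $S$ if its whole memory $\mathcal M$, including the query registers, consists of $S$ qubits. In particular, $S\ge\log_2|A|$. Between queries it applies arbitrary channels, which may depend on the step, so it may measure and discard qubits. After purification, any stretch of the algorithm is an isometry $V(x)\colon\mathcal M\to\mathcal M\otimes\mathcal E$, and $\mathcal E$ is never touched again.

A \emph{$b$-query product} is a vector-valued function
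\[
\Psi(x)=W_bO_x^{\pm1}W_{b-1}\cdots W_1O_x^{\pm1}v,
\]
where $v$ is a unit vector, the $W_t$ are contractions, and the queries are tensored with identities. The columns of a stretch with $b$ queries are $b$-query products. The acceptance probability of a $T$-query algorithm is a $2T$-query product with values in $\mathbb C$.

\subsection{Polynomials}

Fix a distribution $q$ on $A$, and let $\mathsf E_i$ average over $x_i\sim q$. Every function $F$ on $A^M$ has the Hoeffding decomposition
\[
F=\sum_{J\subseteq[M]}F^J,\qquad F^J=\prod_{i\in J}(I-\mathsf E_i)\prod_{i\notin J}\mathsf E_i\,F .
\]
We say that $F$ has \emph{degree at most $d$ in $U\subseteq[M]$} if $F^J=0$ whenever $|J\cap U|>d$. Equivalently, $F$ is a sum of functions that each depend on at most $d$ positions of $U$. The degree of a product is at most the sum of the degrees. For $\rho\in\mathbb C$, put
\[
\mathsf N^U_\rho F=\sum_J\rho^{|J\cap U|}F^J .
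\]
For $\rho\in[0,1]$, this is the average of $F$ when each position of $U$ is resampled with probability $1-\rho$.

We need two standard facts about polynomials in one variable.

\begin{lem}\label{lem:poly}
Let $\phi$ be a polynomial and $L>0$.
\begin{itemize}
\item[(a)] If $\phi$ has degree at most $d$ and $|\phi|\le1$ on $[0,L]$, then $|\phi(z)|\le\exp\bigl(2d\sqrt{|z|/L}\bigr)$ for all $z\in\mathbb C$. The same holds for operator-valued polynomials.
\item[(b)] If $|\phi|\le\mu$ on $[0,L]$ and $|\phi(z)|\le\mu e^E$ for complex $|z|\le L$, where $E\ge1$, then $|\phi(z)-\phi(0)|\le C\mu E^2z/L$ for all $z\in[0,L]$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Bernstein's inequality for ellipses gives $|\phi(z)|\le R^d$, where $R\ge1$ is defined by $\cosh\ln R=(|z|+|z-L|)/L$. This is at most $1+2|z|/L$, so $\ln R\le2\sqrt{|z|/L}$. For operators, apply this to $\langle u,\phi(z)v\rangle$ with unit vectors $u,v$.

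(b) The function $\ln|\phi(Lw^2)/\mu|$ is subharmonic. It is at most $0$ on $[-1,1]$ and at most $E$ on the unit circle. By the maximum principle in each half-disc, it is at most $\frac{2E}\pi\bigl|\arg\frac{1+w}{1-w}\bigr|\le2E|w|$. Hence $|\phi(z)|\le e\mu$ for $|z|\le L/(4E^2)$, and the Schwarz lemma gives the claim in this disc. For larger real $z$, use $|\phi(z)-\phi(0)|\le2\mu$.
\end{proof}

\section{Models}\label{sec:models}

In the four models of~\cite{Bel}, a distribution $p$ on $A$ is given by
\begin{itemize}
\item[(i)] queries to a string in which each $a$ has frequency $p_a$;
\item[(ii)] queries to a string of independent samples from $p$;
\item[(iii)] a unitary preparing $\sum_a\sqrt{p_a}\ket a$, and its inverse;
\item[(iv)] a unitary preparing $\sum_a\sqrt{p_a}\ket a\ket{\psi_a}$ for arbitrary unit vectors $\psi_a$, and its inverse.
\end{itemize}
The following separation is not used in Section~\ref{sec:main}. Let $\mathbb F$ be a field with $n$ elements. For $f\colon\mathbb F\to\mathbb F$, let $p_f$ be the uniform distribution on the graph of $f$.

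\begin{prp}\label{prp:models}
Let $20\le k\le\sqrt n/4$. Given $p_f$, the task is to distinguish, with constant advantage, a uniformly random polynomial $f$ of degree less than $k$ from a uniformly random function $f$.
\begin{itemize}
\item[(a)] In models (i) and (ii), with strings of length $n$, a classical algorithm does this with $O(k^2)$ queries and $O(\log n)$ bits.
\item[(b)] In models (iii) and (iv), every quantum algorithm making $T\le n^{1/8}/8$ queries needs $\Omega(k\log n)$ qubits.
\end{itemize}
\end{prp}

For $k=\Theta(\log n)$ and space $O(\log n)$, this is $O(\log^2n)$ queries against $\Omega(n^{1/8})$.

\begin{proof}
(a) Let $(\alpha_i,y_i)$ be the first $k+1$ entries. The $\alpha_i$ are distinct with probability at least $1-k^2/n$. Compute $\sum_iy_i\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$, which is the coefficient of degree $k$ of the interpolating polynomial. It is zero in the first case and uniform in the second.

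(b) Let $\mu_f=n^{-1/2}\sum_\alpha\ket{\alpha,f(\alpha)}$, and let $e_0$ be the initial state of the oracle register, orthogonal to all $\ket{\alpha,y}$. We use the self-inverse oracle $I-vv^*$ with $v=e_0-\mu_f$, possibly controlled. It is valid in both models. Put $K=\lfloor k/2\rfloor-3$. Let $\rho_t(f)$ be the state of the memory after $t$ queries. Let $\sigma_t(f)$ be the sum of its Hoeffding components with $|J|<K$, with respect to uniform values $f(\alpha)$.

We first show that, for uniform $f$, each entry of $\rho_t-\sigma_t$ has mean square at most $n^{-K/4}$. Let $F$ be an entry of $\rho_t$, and let $f'$ be an independent copy of $f$. Let $D_\alpha F$ be the change in $F$ when $f(\alpha)$ is replaced by $f'(\alpha)$. By orthogonality of the components, the mean square in question is at most
\begin{equation}\label{eq:diff}
\sum_{\alpha_1,\dots,\alpha_K\text{ distinct}}\E\,|D_{\alpha_1}\cdots D_{\alpha_K}F|^2 .
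\end{equation}

Now $F$ is a product of contractions and at most $2T$ oracles. So $v$ occurs in at most $4T$ slots, each a row or a column, and $F$ is affine in each slot. Telescoping writes $D_{\alpha_1}\cdots D_{\alpha_K}F$ as a sum over tuples of distinct slots $s_1,\dots,s_K$. In such a term, slot $s_l$ holds $\pm\delta_{\alpha_l}$, where $\delta_\alpha=n^{-1/2}(\ket{\alpha,f(\alpha)}-\ket{\alpha,f'(\alpha)})$. The slots to its right use $f(\alpha_l)$, and the slots to its left use $f'(\alpha_l)$. Oracles containing none of the $s_l$ remain unitary.

Fix the slots, read the product from right to left, and sum squared norms over $\alpha_l$ on reaching $s_l$. The $\delta_\alpha$ are orthogonal, with $\|\delta_\alpha\|^2\le2/n$. So a row contributes a factor of at most $2/n$, and a column at most $2$. The other slot of the same oracle, if it is not among the $s_l$, contributes at most $2$. The total is at most $4^Kn^{-\#\text{rows}}$. Exchanging $f(\alpha_l)$ with $f'(\alpha_l)$ preserves expectations, and reading from left to right then gives $4^Kn^{-\#\text{columns}}$. One of the two counts is at least $K/2$. Hence \eqref{eq:diff} is at most $(4T)^{2K}4^Kn^{-K/2}\le n^{-K/4}$.

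Let $\Gamma_t^f$ be the channel of step $t$, and put $R_t=\Gamma_t^f(\sigma_{t-1})-\sigma_t$. For uniform $f$, we have $\E\|\rho_t-\sigma_t\|_1^2\le8^Sn^{-K/4}$ in trace norm. Hence $\E\|R_t\|_2^2\le4\cdot8^Sn^{-K/4}$ in Frobenius norm. But $\|R_t\|_2^2$ has degree at most $2K+6\le k$, and the values of a random polynomial are $k$-wise independent. So the same bound holds for a random polynomial. Channels contract the trace norm, so in both cases
\[
\E\|\rho_T-\sigma_T\|_1\le\sum_t\E\|R_t\|_1\le2T\,4^Sn^{-K/8}.
\]
Also, $\E\sigma_T$ is the same in both cases. The advantage is therefore at most $4^Sn^{-(K-1)/8}$.
\end{proof}

\section{Detecting a Collision}\label{sec:main}

Our main result is the following.

\begin{thm}\label{thm:main}
Consider a quantum algorithm with $T\ge1$ queries and space $S$.
\begin{itemize}
\item[(a)] For a uniformly random $x\in[N]^M$, it outputs $i\ne j$ with $x_i=x_j$ with probability $O\bigl(T^3(S/T)^{1/14}/N\bigr)$. So constant success probability requires $T^{41}S=\Omega(N^{14})$.
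\item[(b)] If it decides element distinctness of $n$ elements from an alphabet of size at least $10n^2$, with error at most $1/3$, then $T^{83}S=\Omega(n^{56})$.
\item[(c)] If, in model (ii), it distinguishes the uniform distribution on $[N]$ from all distributions at $\ell_1$-distance at least $1/4$, with error at most $1/3$, then $T^{83}S=\Omega(N^{28})$.
\end{itemize}
In particular, $T=O(N^{1/3})$ implies $S=\Omega(N^{1/3})$ in (a) and (c), and $T=O(n^{2/3})$ implies $S=\Omega(n^{2/3})$ in (b).
\end{thm}

All three parts follow from one estimate. Let $q$ be any distribution on $A$, and let $x^{j\leftarrow i}$ be the string $x$ with $x_j$ replaced by $x_i$. For a function $P$ on $A^M$ and $x\sim q^M$, define
\[
\bar P=\E\,P(x),\qquad
\cL P=\sum_{i<j}\bigl(\E\,P(x^{j\leftarrow i})-\bar P\bigr)=\sum_{i<j}\E_{a\sim q}\,P^{\{i,j\}}(a,a).
\]

\begin{thm}\label{thm:pair}
Let $P$ be the acceptance probability of an algorithm with $T$ queries and space $S\ge\log_2T$. Put $\lambda=\min\{1,(S/T)^{1/28}\}$. Then, for every $q$,
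\[
|\cL P|\le C\,T^3\bigl(\lambda\sqrt{\bar P}+\lambda^2\bigr).
\]
\end{thm}

We first deduce Theorem~\ref{thm:main}. Then we define the input distributions used for Theorem~\ref{thm:pair}, approximate the state of the algorithm, analyse one block, and combine the blocks.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $N\ge2$ and $T\le N$ in (a) and (c), and $T\le n$ in (b), since otherwise the claims are trivial. Then $S\ge\log_2T$.

(a) Let $s$ be the success probability. Extend the alphabet to $[N]^2$, with $q$ uniform, and run the algorithm on the first components. Let $P'$ be the probability that the two output positions are distinct and agree in the first component. Let $P$ be the probability that they are distinct and agree in both components. These are acceptance probabilities of algorithms with $O(T)$ queries and space $O(S)$, and $\bar P=s/N$.

Let $a_{ij}$ be the probability of the output $\{i,j\}$ on $x^{j\leftarrow i}$. On the first components, planting is the same as conditioning on an event of probability $1/N$, so $\sum_{i<j}a_{ij}=Ns$. Any other output pair agrees in the second component with probability $1/N$. Therefore
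\[
\cL P=(1-1/N)\,Ns+\cL P'/N .
\]
Apply Theorem~\ref{thm:pair} to $P$ and $P'$. As $\lambda\ge N^{-1/28}$, we get $(N-1)s=O(T^3\lambda^2)$.

(b) Let $q$ be uniform, and let $P$ be the probability of reporting a collision. Then $\bar P\le1/3+1/20$, while $P(x^{j\leftarrow i})\ge2/3$. Hence $\cL P=\Omega(n^2)$, and $n^2=O(T^3\lambda)$.

(c) For a smooth function $H$ on the simplex, let $\Delta H(q)$ be the second Taylor coefficient at $s=0$ of $\E_{a\sim q}H(q+s(\delta_a-q))$. The first coefficient is zero, so $H$ has no local maximum where $\Delta H>0$. Regard the acceptance probability $\bar P$ as a function of $q$. The Hoeffding decomposition gives $\Delta\bar P=\cL P$. So $|\Delta\bar P|<L$ everywhere, for some $L=O(T^3\lambda)$.

Let $u$ be the uniform distribution, and put $H_0(q)=\frac1N\sum_ae^{-Nq_a}\in[0,1]$. If $\|q-u\|_1\le1/4$, then at least half of the $q_a$ lie in $[\frac1{2N},\frac3{2N}]$. Thus
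\[
\Delta H_0(q)=\frac N2\sum_aq_a(1-q_a)e^{-Nq_a}\ge cN
\]
for an absolute $c>0$. So the maximum of $\bar P+LH_0/(cN)$ over these $q$ is attained at a point with $\|q-u\|_1=1/4$. Comparing with its value at $u$ gives $2/3\le1/3+L/(cN)$. Hence $N=O(T^3\lambda)$. \qed

\subsection{Collisions in a Hidden Set}\label{sec:hidden}

Fix $q$ and $0<\gamma\le1/2$. For $\theta>0$, consider the following experiment.
\begin{enumerate}
\item Draw $\nu$ from the Poisson distribution with mean $1/(2\theta)$. Draw $h_1,\dots,h_\nu$ independently from $q$, and put $p=(1-\nu\theta)q+\theta\sum_{a\le\nu}\delta_{h_a}$.
\item Put each position into $U$ independently with probability $\gamma$.
\item Draw the entries $x_i$ independently, from $p$ if $i\in U$, and from $q$ otherwise.
\end{enumerate}
If $\nu\theta>1$, then $p$ may be a signed measure. For a function $F(U,x)$, we write $\E_\theta F$ for the integral over the whole experiment. We write $\E^+_\theta F$ for the contribution of the event $\nu\theta\le1$. The latter is an integral with respect to a positive measure of mass at most $1$, so
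\[
\|F\|_\theta=\bigl(\E_\theta^+\|F\|^2\bigr)^{1/2}
\]
is a seminorm. For $\theta=0$ we take $p=q$, so that $x$ is independent of $U$, and $\E_0^+=\E_0$.

\begin{lem}\label{lem:ensemble}
Suppose that $|F|\le B$ and that, for each $U$, the function $F(U,\cdot)$ has degree at most $d$ in $U$.
\begin{itemize}
\item[(a)] $\E_\theta F$ is a polynomial in $\theta\ge0$ of degree at most $d$. If $F$ does not depend on $U$, its derivative at $0$ is $\gamma^2\cL F/2$.
\item[(b)] If $0<\theta\le1/(40d)$, then $|\E_\theta F-\E^+_\theta F|\le Be^{-1/(20\theta)}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For fixed $U$ and $h$, the integral over $x$ is
\[
\sum_{J\subseteq U}\theta^{|J|}\sum_{\alpha\colon J\to[\nu]}F^J(h\circ\alpha).
\]
Group the maps $\alpha$ by the partition of $J$ that they induce. For a partition with $l$ parts, the expected number of maps is $(2\theta)^{-l}$. A partition with a singleton part contributes zero, since $F^J$ has mean zero in each variable. Any other partition contributes a multiple of $\theta^{|J|-l}$, with $l\le|J|/2$. So the constant term comes from $J=\emptyset$, and the linear term comes from $|J|=2$ and $l=1$. A pair lies in $U$ with probability $\gamma^2$.

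(b) Write $p=(1-s)q+s\hat p$, where $s=\nu\theta$ and $\hat p$ is the empirical distribution of $h$. For fixed $\hat p$, the integral over $x$ is a polynomial in $s$ of degree at most $d$, bounded by $B$ on $[0,1]$. For $s>1$, Lemma~\ref{lem:poly}(a) bounds it by $Be^{2ds}\le Be^{\nu/20}$. Finally,
\[
\E\bigl[1_{\nu\theta>1}\,e^{\nu/20}\bigr]\le e^{-1/(4\theta)}\,\E\,e^{0.3\nu}=\exp\Bigl(\frac{e^{0.3}-1}{2\theta}-\frac1{4\theta}\Bigr)\le e^{-1/(20\theta)}.\qedhere
\]
\end{proof}

By part (a), $\E_\theta F$ is defined for complex $\theta$. The next lemma does not involve space. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:key}
Let $\Psi$ be a $b$-query product, and put $\Lambda=\gamma b^{3/2}\sqrt{|\theta|}+\gamma b^2|\theta|$.
\begin{itemize}
\item[(a)] $\|\E_\theta\Psi\|\le3e^{C\Lambda}$ for all $\theta\in\mathbb C$.
\item[(b)] $\|\mathsf N^U_\rho\Psi\|_\theta\le3e^{C(\gamma b+\Lambda)}$ for all $\theta\ge0$ and all complex $\rho$ with $|\rho|=2$.
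\end{itemize}
\end{lem}

The first term of $\Lambda$ has a simple meaning. An algorithm meets about $\gamma b$ of the values $h_a$ by chance. Each of them fills a fraction $\gamma\theta$ of the string. Grover search for further copies then rotates the state by an angle of about $b\sqrt{\gamma b\cdot\gamma\theta}$.

\subsection{A Bounded Approximation of the State}

The following lemma is a version of the conversion in~\cite{BY,BJY}. We give a direct proof.

\begin{lem}\label{lem:fejer}
Let $\psi(x)$ be the purified state of an algorithm after at most $T$ queries, and let $Q$ be a positive integer. There is a function $\tilde\psi(U,x)$, of degree at most $Q$ in $U$, such that $\|\tilde\psi(U,x)\|\le1$ for all $U$ and $x$, and $\|\psi-\tilde\psi\|_0^2\le\gamma T/Q$.
\end{lem}

\begin{proof}
Multiply every query to a position of $U$ by $z$, and write the resulting state as $\psi[z]=\sum_{l\ge0}z^l\psi^{(l)}$. The coefficient $\psi^{(l)}$ has degree at most $l$ in $U$, and $\|\psi[z]\|=1$ for $|z|=1$. Put
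\[
\tilde\psi=\sum_{l<Q}(1-l/Q)\,\psi^{(l)}.
\]
This is the average of $\psi[z]$ against the Fej\'er kernel, so its norm is at most $1$.

Let $r_s=\sum_{l>s}\psi^{(l)}$. Then $\psi-\tilde\psi=\frac1Q\sum_{s=0}^{Q-1}r_s$, and hence
\[
Q\,\|\psi-\tilde\psi\|^2\le\sum_{s\ge0}\|r_s\|^2=\sum_{l,l'}\frac{l+l'-|l-l'|}2\,\langle\psi^{(l)},\psi^{(l')}\rangle .
\]
Since $\|\psi[z]\|^2$ is constant on the unit circle, the inner products with any fixed $l-l'\ne0$ sum to zero. So the right-hand side equals $\operatorname{Re}\langle\psi[1],\psi'[1]\rangle$. By the product rule, this is the sum, over all queries of the original algorithm, of the probability that the queried position is in $U$. When $U$ is independent of $x$, its expectation is at most $\gamma T$.
\end{proof}

\subsection{Analysis of One Block}

We now begin the proof of Theorem~\ref{thm:pair}. Put $m=\lfloor(T/S)^{1/13}\rfloor$.

First suppose that $m$ is below a large absolute constant, so that $\lambda=\Omega(1)$. Take $\gamma=1/2$. Lemma~\ref{lem:key}(a) gives $|\E_\theta P|\le C$ for complex $|\theta|\le T^{-3}$. Cauchy's estimate and Lemma~\ref{lem:ensemble}(a) give $|\cL P|\le CT^3$, as required.

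From now on, $m$ is sufficiently large. By adding fewer than $m$ idle queries, we may assume that $T=mb$ for an integer $b$. Then $m^{12}S\le b\le Cm^{12}S$ and $2^{-S}\le m^{-3}$. Put
\begin{equation}\label{eq:param}
\gamma=\frac Sb,\qquad Q=m^4S,\qquad\theta_0=\frac1{\gamma^2T^3}=\frac1{m^3S^2b}.
\end{equation}
Thus $\gamma T/Q=m^{-3}$ and $Q^3\le S^2b$.

Cut the algorithm into $m$ blocks $V_1,\dots,V_m$ of $b$ queries each. Let $\psi_t=V_t\psi_{t-1}$ be the purified states. Let $\tilde\psi_t$ be their approximations from Lemma~\ref{lem:fejer}, with $\tilde\psi_0=\psi_0$.

The next claim is the only place where the dimension of the memory is used.

\begin{clm}\label{clm:approx}
For each block $V$, there is an operator-valued function $G(U,x)$, of degree at most $Q$ in $U$, such that $\|G(U,x)\|\le m^{CS}$ for all $U$ and $x$, and $\|V-G\|_\theta\le m^{-3/2}$ for all $\theta\in[0,1/b]$.
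\end{clm}

\begin{proof}
Write $\mathsf N^U_\rho V=\sum_l\rho^lV^{=l}$. Put $G=\sum_{l\le K}V^{=l}$, where $K=C_1S$ for a large absolute integer $C_1$. As $m$ is large, $K\le Q\le b$.

The polynomial $\mathsf N^U_\rho V(x)$ has degree at most $b$ in $\rho$, and norm at most $1$ on $[0,1]$. By Lemma~\ref{lem:poly}(a), its norm is at most $e^{2K}$ for $|\rho|=(K/b)^2$. Cauchy's estimate gives $\|V^{=l}\|\le e^{2K}(b/K)^{2l}$. Since $b/K\le Cm^{12}$, we get $\|G\|\le m^{CS}$.

Let $\Psi$ be one of the $2^S$ columns of $V$. For $\theta\le1/b$, we have $\gamma b+\Lambda\le3S$. Square the inequality of Lemma~\ref{lem:key}(b) and average it over $|\rho|=2$. This gives
\[
\sum_l4^l\,\|\Psi^{=l}\|_\theta^2\le9e^{CS},\qquad\text{and hence}\qquad\Bigl\|\sum_{l>K}\Psi^{=l}\Bigr\|_\theta^2\le9\cdot4^{-K}e^{CS}.
\]
The spectral norm is at most the Frobenius norm, so $\|V-G\|_\theta^2\le9\cdot2^S4^{-K}e^{CS}$. For large $C_1$, this is at most $2^{-S}\le m^{-3}$.
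\end{proof}

\begin{clm}\label{clm:block}
For all $t\in[m]$ and $\theta\in[0,\theta_0]$, we have $\|V_t\tilde\psi_{t-1}-\tilde\psi_t\|_\theta\le Cm^{-3/2}\log m$.
\end{clm}

\begin{proof}
Let $G$ approximate $V_t$ as in Claim~\ref{clm:approx}, and put
\[
F=\|G\tilde\psi_{t-1}-\tilde\psi_t\|^2,\qquad\phi(\theta)=\E_\theta F .
\]
The function $F$ has degree at most $4Q$ in $U$, and it is bounded by $B=m^{CS}$. Since $\|\tilde\psi_{t-1}\|\le1$ pointwise,
\begin{equation}\label{eq:replace}
\Bigl|\sqrt{\E^+_\theta F}-\|V_t\tilde\psi_{t-1}-\tilde\psi_t\|_\theta\Bigr|\le m^{-3/2}\qquad\text{for }\theta\in[0,1/b].
\end{equation}
We estimate $\phi$ at zero, on an interval, and on a disc.

At zero, use \eqref{eq:replace}, the identity $V_t\psi_{t-1}=\psi_t$, and Lemma~\ref{lem:fejer}. They give $\phi(0)\le9m^{-3}$.

Let $\theta\in[0,1/b]$. Since $b\ge m^{12}S$ and $m$ is large, Lemma~\ref{lem:ensemble}(b) gives
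\begin{equation}\label{eq:signed}
|\phi(\theta)-\E_\theta^+F|\le Be^{-b/20}\le m^{-3}.
\end{equation}
By \eqref{eq:replace}, $\E^+_\theta F\le9$. Hence $|\phi|\le10$ on $[0,1/b]$.

On the longer interval $[0,1/(160Q)]$, Lemma~\ref{lem:ensemble}(b) gives $|\phi|\le2B$. The degree of $\phi$ is at most $4Q$. By Lemma~\ref{lem:poly}(a) and $Q^3\le S^2b$,
\[
|\phi(\theta)|\le2B\exp\Bigl(8Q\sqrt{160Q/b}\Bigr)\le m^{CS}\qquad\text{for complex }|\theta|\le1/b .
\]

Now apply Lemma~\ref{lem:poly}(b) with $L=1/b$ and $E=CS\log m$. For $\theta\in[0,\theta_0]$, it gives
\[
\phi(\theta)\le9m^{-3}+CS^2b\,\theta_0\log^2m\le Cm^{-3}\log^2m .
\]
The claim follows from \eqref{eq:signed} and \eqref{eq:replace}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

Put $\delta=m^{-1/2}\log m$, and let $\theta\in[0,\theta_0]$. The blocks are isometries, so Claim~\ref{clm:block} gives
\begin{equation}\label{eq:close}
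\|\psi_m-\tilde\psi_m\|_\theta\le\sum_{t=1}^m\|V_t\tilde\psi_{t-1}-\tilde\psi_t\|_\theta\le C\delta .
\end{equation}

Let $\Pi$ be the accepting projector, so that $P=\|\Pi\psi_m\|^2$. Put $\tilde P=\|\Pi\tilde\psi_m\|^2$. Both functions take values in $[0,1]$, and their degrees in $U$ are at most $2T$ and $2Q$, respectively. By Lemma~\ref{lem:ensemble}(b), $\E_\theta$ and $\E^+_\theta$ differ by at most $m^{-3}$ on each of them.

The polynomial $\E_\theta\tilde P$ is bounded by $2$ on $[0,1/(80Q)]$. The two parts of Lemma~\ref{lem:poly}, with $E=4Q$, give
\[
|\E_\theta\tilde P-\E_0\tilde P|\le CQ^3\theta_0\le Cm^{-3}.
\]
Combining this with \eqref{eq:close} at $\theta$ and at $0$, we get $\bigl|\,\|\Pi\psi_m\|_\theta-\sqrt{\bar P}\,\bigr|\le C\delta$. Thus the polynomial $g(\theta)=\E_\theta P-\bar P$ satisfies
\[
|g|\le\mu:=C\bigl(\delta\sqrt{\bar P}+\delta^2\bigr)\qquad\text{on }[0,\theta_0].
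\]

Next, apply Lemma~\ref{lem:key}(a) to the $2T$-query product $P$. By \eqref{eq:param} and $\gamma T\ge1$, it gives $|g(\theta)|\le C$ for complex $|\theta|\le\theta_0$. Since $\mu\ge1/m$, Lemma~\ref{lem:poly}(b) applies with $E=C\log m$, and gives $|g'(0)|\le C\mu\log^2m/\theta_0$. By Lemma~\ref{lem:ensemble}(a),
\[
|\cL P|=\frac{2|g'(0)|}{\gamma^2}\le CT^3\bigl(\delta\sqrt{\bar P}+\delta^2\bigr)\log^2m .
\]
Finally, $m=\Theta\bigl((T/S)^{1/13}\bigr)$, so $\delta\log^2m=m^{-1/2}\log^3m=O(\lambda)$. \qed

\section{Summary and Future Work}

We showed that the memory used by the algorithms of Brassard, H\o yer and Tapp and of Ambainis is optimal, up to a logarithmic factor, among all algorithms with the same query complexity. We also showed that bounded memory separates strings of samples from state-preparing oracles exponentially.

The main open problem is the full tradeoff $T^2S=\widetilde\Omega(N)$. We have not tried to optimise the exponent $1/14$. Most of the loss comes from Lemma~\ref{lem:fejer}, whose error decays only as $Q^{-1/2}$. Our proof restricts the memory only between blocks, and reaching the full tradeoff will probably require restricting it inside the blocks as well. It would also be interesting to remove the remaining logarithmic gap, and to extend the bound to the task of distinguishing model (i) from model (ii).

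\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app}

We represent $\Psi$ by a vector in a space that does not depend on $\theta$. In a suitable basis, each query acts on this vector as a unitary plus terms of order $\sqrt\theta$. We then expand in these terms.

Let $\theta>0$. The case $\theta=0$ of (b) follows by taking a limit, using Lemma~\ref{lem:ensemble}. Realise $q$ as the image of the Lebesgue measure on $Y=[0,1]$, and view functions on $A$ as functions on $Y$. The samples $h_a$ become the points of a Poisson process $\omega$ on $Y$ with intensity $r=1/(2\theta)$. Take $\rho=1$ for part (a), and put
\[
\zeta=2\sqrt{\gamma\theta},\qquad\beta=\zeta\sqrt r=\sqrt{2\gamma}\le1,\qquad\sigma=\rho/4 .
\]
Neither $\beta$ nor $\sigma$ depends on $\theta$. We omit from the notation the space in which $\Psi$ takes its values.

\subsection{The Vector}

For fixed $\omega$, give each position the space $L^2(Y)\oplus\mathbb C^\omega$. Let $\bot\in L^2(Y)$ be the constant function $1$. We call a position \emph{occupied} if its state is orthogonal to $\bot$. Write a function of one entry as $f=c+f_0$, where $c$ is its mean, and define
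\[
\tau f=\Bigl(\Bigl(c+\sigma\zeta^2\sum_{y\in\omega}f_0(y)\Bigr)\bot+f_0\Bigr)\oplus\bigl(\zeta f_0(y)\bigr)_{y\in\omega},\qquad\Phi=\tau^{\otimes M}\Psi .
\]
Since $\tau1=\bot$ and $\Psi$ has degree at most $b$, the vector $\Phi$ has at most $b$ occupied positions.

Consider one position in the experiment of Section~\ref{sec:hidden}, with $\omega$ fixed. The noise operator replaces $f$ by $c+\rho f_0$ if the position is in $U$, and leaves it unchanged otherwise. The mean of the result is $c+\rho\gamma\theta\sum_{y\in\omega}f_0(y)$, which is the coefficient of $\bot$ in $\tau f$. So, for $\rho=1$,
\begin{equation}\label{eq:A1}
\E_\theta\Psi=\E_\omega\langle\bot^{\otimes M},\Phi\rangle .
\end{equation}
If $\nu\theta\le1$ and $|\rho|=2$, the variance of the result is at most its mean squared distance from $c$. That distance is at most
\[
(1+3\gamma)\|f_0\|^2+\zeta^2\sum_{y\in\omega}|f_0(y)|^2 .
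\]
Given $\omega$, the positions are independent, and tensor products preserve inequalities between positive semidefinite forms. Therefore
\begin{equation}\label{eq:A2}
\|\mathsf N^U_\rho\Psi\|_\theta^2\le(1+3\gamma)^b\,\E_\omega\|\Phi\|^2 .
\end{equation}

Let $e=\zeta\sum_{y\in\omega}\ket y\bra\bot$, so that $e^2=0$. Then
\[
\tau f=(I+\sigma e^*)(I-e)\bigl(f\oplus(\zeta f(y))_{y\in\omega}\bigr).
\]
Multiplying $f$ by a function acts pointwise on the last bracket. So $\Phi$ is obtained from $\bot^{\otimes M}\otimes v$ by running the product that defines $\Psi$, with a query to position $i$ replaced by
\begin{equation}\label{eq:query}
(I+\sigma e_i^*)(I-e_i)\,O_{[i]}\,(I+e_i)(I-\sigma e_i^*).
\end{equation}
Here $O_{[i]}$ is the unitary that applies $O_y^{\pm1}$, where $y\in Y$ is the value held by position $i$ in either summand.

\subsection{A Space Independent of $\theta$}

We use two standard facts about the Poisson process.
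\begin{itemize}
\item The multivariate Mecke equation~\cite[Theorem~4.4]{LP}: for $H\ge0$,
\[
\E\sum_{y_1,\dots,y_l\in\omega\text{ distinct}}H(\omega,y)=r^l\int_{Y^l}\E\,H(\omega\cup\{y_1,\dots,y_l\},y)\,dy .
\]
\item The chaos expansion~\cite{LP11}: square-integrable functions of $\omega$ form a space isometric to the symmetric Fock space $\mathcal F=\bigoplus_{n\ge0}\mathcal F_n$ over $L^2(Y)$, with $\mathcal F_0$ the constants. For every $r$, this isometry takes the map
\[
(\mathsf a\varphi)(y,\omega)=\sqrt r\,\bigl(\varphi(\omega\cup\{y\})-\varphi(\omega)\bigr)
\]
to the standard annihilation operator $\mathcal F_n\to L^2(Y)\otimes\mathcal F_{n-1}$. In particular, $\mathsf a^*\mathsf a=n$ on $\mathcal F_n$.
\end{itemize}

Let $\cH$ be the space of $\omega$-dependent vectors, with squared norm $\E_\omega\|\cdot\|^2$. In a component of such a vector, some positions point to elements of $\omega$. Group these positions by the element they point to. If there are $l$ groups, multiply the component by $r^{l/2}$, and regard it as a function of the $l$ elements and of the rest of $\omega$. By the Mecke equation, this is a unitary change of coordinates. Each group receives a factor $L^2(Y)$, and the rest of $\omega$ gives a factor $\mathcal F$.

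Call the groups of size at least two \emph{clusters}. Give every position outside the clusters a \emph{flag}: $1$ if it forms a group by itself, and $0$ if it is in no group. Then
\[
\cH=\bigoplus_{\mathcal B}\bigl(L^2(Y)\otimes\mathbb C^2\bigr)^{\otimes([M]\setminus\bigcup\mathcal B)}\otimes L^2(Y^{\mathcal B})\otimes\mathcal F,
\]
where $\mathcal B$ ranges over families of disjoint clusters. In these coordinates, $\bot=1\otimes\ket0$. The unitary $O_{[i]}$ reads the variable of position $i$, or of its cluster, and ignores the flags.

The operator $e_i$ makes position $i$ point to an element that is either already pointed to or new. In the second case, it sends $\varphi(\omega)$ to $\zeta\sqrt r\,\varphi(\omega\cup\{y\})=\beta\varphi(\omega)+\zeta(\mathsf a\varphi)(y,\omega)$. Hence
\[
e_i=\beta u_i+\zeta w_i,
\]
with the following operators. Let $\mathsf P$ be the projector onto the constants in $L^2(Y)$. The operator $u_i$ acts on position $i$ as $\mathsf P\otimes\ket1\bra0$, and is zero if $i$ is in a cluster. The operator $w_i$ projects position $i$ onto $\bot$, and then applies the sum of the following moves:
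\begin{enumerate}
\item add $i$ to one of the clusters;
\item for a position $j\ne i$ outside the clusters, apply $I\otimes\bra1$ to $j$, and make its variable the variable of a new cluster $\{i,j\}$;
\item apply $\mathsf a$, and put the new variable in position $i$ with flag $1$.
\end{enumerate}
Different moves have orthogonal ranges, since the cluster of $i$ in the result, or its absence, identifies the move. The space $\cH$ and the operators $u_i$, $w_i$ and $O_{[i]}$ no longer depend on $\theta$.

\subsection{A Change of Basis}

Define
\[
X=\begin{pmatrix}1-\sigma\beta^2&\sigma\beta\\-\beta&1\end{pmatrix},\qquad\text{so that}\qquad
X^{-1}=\begin{pmatrix}1&-\sigma\beta\\\beta&1-\sigma\beta^2\end{pmatrix}.
\]
Both matrices have norm at most $3$. On a position outside the clusters,
\[
(I+\sigma\beta u_i^*)(I-\beta u_i)=\mathsf P\otimes X+\mathsf P^\perp\otimes I .
\]
Let $Z$ apply $\mathsf P\otimes I+\mathsf P^\perp\otimes X$ to every position outside the clusters. The product of these two single-position operators is $I\otimes X$, which commutes with $O_{[i]}$. Conjugating \eqref{eq:query} by $Z$ therefore gives
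\begin{equation}\label{eq:expand}
O_{[i]}+\sum_{l=1}^4\zeta^lO_i^{(l)},
\end{equation}
where the operators $O^{(l)}_i$ do not depend on $\theta$.

Define the \emph{weight} of a component as the number of flags equal to $1$, plus the number of clusters, plus its level $n$ in $\mathcal F$. Let $\cH_k$ be the span of the components with weight at most $k$ and at most $b$ occupied positions. The unitary $O_{[i]}$ preserves the weight. After conjugation by $Z$, each of the five factors in \eqref{eq:query} raises the weight by at most one. None of them can make a position other than $i$ newly occupied.

We claim that
\begin{equation}\label{eq:vertex}
\|Zw_iZ^{-1}\varphi\|^2,\ \|Zw_i^*Z^{-1}\varphi\|^2\le C(\beta^2b+k+1)\|\varphi\|^2\qquad\text{for }\varphi\in\cH_k .
\end{equation}
For the first operator, sum the squared norms of the moves. Moves of the first kind contribute the number of clusters. The move of the third kind contributes at most $9$ times the level. In a move of the second kind, the operator applied to $j$ becomes
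\[
L_j=\mathsf P\otimes\bra1+\mathsf P^\perp\otimes\bigl(\beta\bra0+(1-\sigma\beta^2)\bra1\bigr),
\]
and
\[
L_j^*L_j\preceq2\beta^2\,\mathsf P^\perp\otimes\ket0\bra0+8\,I\otimes\ket1\bra1 .
\]
On $\cH_k$, the sum of the right-hand sides over $j$ is at most $2\beta^2b+8k$. This proves the first bound.

The second operator maps $\cH_k$ into $\cH_{k+1}$, and its adjoint is $(Z^*)^{-1}w_iZ^*$. This adjoint has the form just considered, with $\bra1X^*=\bar\sigma\beta\bra0+\bra1$ in place of $\bra1X^{-1}$. Applying the same estimate to it on $\cH_{k+1}$ proves the second bound.

\subsection{The Expansion}

The operator $Z$ fixes the initial vector. By \eqref{eq:expand},
\[
Z\Phi=\sum_{k=0}^{4b}\zeta^k\Phi_k
\]
for vectors $\Phi_k$ that do not depend on $\theta$. The vector $\Phi_k$ is a sum of at most $\binom{b+k-1}{k}\le(5b)^k/k!$ terms, one for each way of distributing $\zeta^k$ among the queries. In each term, at most $k$ queries differ from the unitary in \eqref{eq:expand}. So all intermediate vectors lie in $\cH_{5k}$. Branches with different queried positions are orthogonal, so \eqref{eq:vertex} gives
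\[
\|\Phi_k\|\le\frac{(Cb)^k(\beta^2b+k)^{k/2}}{k!}.
\]
For $s,a\ge0$, we have
\[
\sum_k\frac{s^k(a+k)^{k/2}}{k!}\le\sum_k\frac{(s\sqrt{2a})^k}{k!}+\sum_k\frac{(s\sqrt{2\mathrm e})^k}{\sqrt{k!}}\le3\exp\bigl(s\sqrt{2a}+2\mathrm es^2\bigr).
\]
Here we used $k^k\le\mathrm e^kk!$ and the Cauchy--Schwarz inequality. Since $\beta^2=2\gamma$ and $\zeta^2=4\gamma\theta$, it follows that
\begin{equation}\label{eq:sum}
\sum_k\bigl(10^3|\zeta|\bigr)^k\|\Phi_k\|\le3\exp(C\Lambda)\qquad\text{for all }\theta\in\mathbb C .
\end{equation}

To prove (a), consider the component in which all positions are in the state $\bot$ and the level is $0$. By \eqref{eq:A1}, this component of $\Phi$ equals $\E_\theta\Psi$. The operator $Z$ does not change it. So $\E_\theta\Psi$ is the corresponding component of $\sum_k\zeta^k\Phi_k$. This is an identity of polynomials in $\zeta$, so it holds for complex $\theta$ as well. Now (a) follows from \eqref{eq:sum}.

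To prove (b), note that
\[
\|X^{-1}(s\ket0+t\ket1)\|^2\le(1+3\beta^2)|s|^2+10|t|^2 .
\]
The operator $Z^{-1}$ acts as the identity on constants. Taking tensor products, and using $\Phi_k\in\cH_{5k}$, we get
\[
\|Z^{-1}\Phi_k\|^2\le(1+3\beta^2)^b\,10^{5k}\,\|\Phi_k\|^2 .
\]
By \eqref{eq:sum}, the norm of $\Phi$ in $\cH$ is at most $3\exp(C(\gamma b+\Lambda))$. Now (b) follows from \eqref{eq:A2}. \qed

\end{document}
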